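# GLOBAL ERROR BOUNDS FOR NONCONVEX p-LAPLACIAN VARIATIONAL–HEMIVARIATIONAL SYSTEMS FOR ALMOST EVERY LOAD

Claude

*Autonomous unpublished manuscript*

**Abstract.** The paper concerns variational–hemivariational inequalities governed by the Dirichlet $p$-Laplacian, $p>2$, with a distributed friction term and a bounded Lipschitz nonmonotone law. No smallness condition is imposed. Suppose that the unknown has at least two components. We prove that for almost every $C^2$ load, with respect to any nondegenerate Gaussian measure, the solution set is finite and the Fukushima and Moreau–Yosida gap functions give global error bounds with the optimal exponent $1/p$. For a scalar unknown, the same holds for almost every load in an open dense subset of $C^1$. In contrast, for suitable laws the loads with these properties form a meagre subset of $W^{-1,p'}$.

**Keywords:** variational–hemivariational inequality, regularized gap function, global error bound, $p$-Laplacian, Sard theorem.

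**AMS Subject Classification:** 47J20; 49J40; 35J92

## 1. Introduction

A gap function measures how far a point is from satisfying a variational inequality, and an error bound converts its value into a distance from the solution set. The regularized gap functions of Fukushima [9] and Yamashita and Fukushima [21] were carried over to variational–hemivariational inequalities by Hung et al. [11] and Tam and Chen [19]. Following the well-posedness theory of Han and Nashed [10], Tam, Cuong, Hien and Hieu [20] obtained error bounds with exponent $1/p$ for operators that are strongly monotone of order $p$.

These results use a smallness condition which makes the whole problem monotone. For $p>2$, the relaxed monotonicity hypothesis of [20] even forces the potentials to be convex (Remark 2.1). The model case, the $p$-Laplacian coupled with a nonconvex law, is therefore not covered. The difficulty is that the operator loses its stiffness where $\nabla u=0$, so that even a weak nonmonotone term can dominate it.

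When uniqueness fails, the classical substitute is finiteness for most loads, proved by the Sard–Smale theorem [18]. See [12] for prevalent versions, and [7, 17] for semialgebraic and Lipschitz maps. The linearized $p$-Laplacian is not Fredholm on $W^{1,p}_0$, so Smale's theorem does not apply. Perturbation and Morse theories exist for the nondegenerate operator $\operatorname{div}((1+|\nabla u|^2)^{(p-2)/2}\nabla u)$ [1, 5]. For the degenerate scalar operator, Damascelli and Sciunzi [6] proved weighted Poincaré inequalities when the right-hand side has a strict sign, and these lead to a spectral theory [4]. In our problem the right-hand side depends on the unknown and may vanish.

We recover the error bounds of [20] without monotonicity, smallness or sign conditions. The problem is Problem 2.1 below: the Dirichlet $p$-Laplacian with $p>2$ and $m$ components, a friction term $\mu|u|$, and a bounded Lipschitz law. Call a load *regular* if it has finitely many solutions and both gap functions give global error bounds with exponent $1/p$. We prove the following.

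- If $m\ge2$, almost every $C^2$ load is regular, for every nondegenerate Gaussian measure (Theorem 4.2).
- If $m=1$, almost every load in an open dense subset of $C^1$ is regular, in the same sense (Theorem 4.3).
- The exponent is optimal. If $\mu=0$ and the law is a negative multiple of the identity near zero, the regular loads are meagre in $W^{-1,p'}$ (Theorem 4.4).

The main point is that the *derivative of the load* restores the stiffness lost at the critical points of a solution. For $m\ge2$, this derivative almost surely vanishes nowhere.

Section 2 states the problem. Section 3 introduces the gap functions and proves a coercivity estimate modulo finitely many modes. Section 4 derives the error bounds, and Section 5 concludes.

## 2. Preliminaries

Let $\Omega\subset\mathbb R^n$, $n\ge2$, be a bounded domain with $C^2$ boundary. Let $m\ge1$, $p>2$ and $p'=p/(p-1)$. We put $V=W_0^{1,p}(\Omega;\mathbb R^m)$ and $\|v\|=\|\nabla v\|_{L^p}$. The norm and scalar product of $L^2(\Omega;\mathbb R^m)$ are $\|\cdot\|_2$ and $(\cdot,\cdot)$, and $C^k$ stands for $C^k(\overline\Omega;\mathbb R^m)$. Integrals are over $\Omega$ unless indicated.

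Let $A(Z)=|Z|^{p-2}Z$ and $\langle F(u),v\rangle=\int A(\nabla u):\nabla v$. There are constants $0<c_p\le1\le C_p$ such that
$$
\begin{aligned}
(A(Z)-A(Y)):(Z-Y)&\ge c_p(|Z|+|Y|)^{p-2}|Z-Y|^2,\\
|A(Z)-A(Y)|&\le C_p(|Z|+|Y|)^{p-2}|Z-Y|.
\end{aligned}\tag{1}
$$
In particular, $F$ is strongly monotone of order $p$. We fix $c_1=c_p/4$ and $\theta=c_p/(2C_p)\le1/2$. The following assumptions hold throughout.

$\mathbf A(g)$: $g\colon\mathbb R^m\to\mathbb R^m$ is bounded and Lipschitz with constant $L>0$, and $g(0)=0$.

$\mathbf A(\mu)$: $\mu\ge0$ is a constant.

**Problem 2.1.** *Given $f\in V^*$, find $u\in V$ such that*
$$
\Theta_f(u,v):=\langle F(u)-f,v-u\rangle+\mu\int(|v|-|u|)+\int g(u)\cdot(v-u)\ge0\quad\forall v\in V.
$$

The solution set is denoted by $S(f)$. When $g=\nabla j_0$, this is the hemivariational inequality with the potential $j(s)=\mu|s|+j_0(s)$. We do not require $g$ to be a gradient.

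**Example 2.1.** Let $0<\mu_d<\mu$. Slip-weakening friction with bound $\mu_d+(\mu-\mu_d)e^{-|u|}$ corresponds to $g(s)=-(\mu-\mu_d)(1-e^{-|s|})s/|s|$. Its potential is nonsmooth and nonconvex.

**Remark 2.1.** Hypothesis $\mathbf A(H)$(b) of [20] says that $\langle\xi_1-\xi_2,v_1-v_2\rangle\ge-m_H\|v_1-v_2\|^p$ for $\xi_i\in\partial H(v_i)$. Dividing $[v_1,v_2]$ into $l$ equal parts and adding the inequalities replaces $m_H$ by $m_Hl^{2-p}$. For $p>2$, it follows that $\partial H$ is monotone, so $H$ is convex.

We use the following regularity theorem (see [13] for $m=1$, and [3] for systems, after writing $h$ as the divergence of a Hölder field). There is $\alpha=\alpha(n,m,p,\Omega)\in(0,1)$ such that every $u\in V$ with $F(u)=h\in L^\infty$ belongs to $C^{1,\alpha}(\overline\Omega)$, with norm bounded in terms of $\|h\|_\infty$.

**Lemma 2.1.** *For every $f\in V^*$, the set $S(f)$ is nonempty. For each $u\in S(f)$ there is $\xi\in L^\infty$ such that*
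$$
F(u)=h:=f-g(u)-\xi,\qquad|\xi|\le\mu,\qquad\xi\cdot u=\mu|u|.\tag{2}
$$
*If $f_j\to f$ in $C^1$ and $u_j\in S(f_j)$, then $(u_j)$ is bounded in $C^{1,\alpha}$, and a subsequence converges in $C^1$ to a point of $S(f)$.*

*Proof.* Map $z\in L^2$ to the minimizer of $\frac1p\|v\|^p+\mu\int|v|-\langle f-g(z),v\rangle$. This map is continuous by (1), and its range is bounded in $V$. Schauder's theorem gives a fixed point in $L^2$, which solves Problem 2.1. The formula for the subdifferential of the $L^1$ norm gives (2). The last assertion follows from the regularity theorem and the Arzelà–Ascoli theorem. □

A Gaussian measure $\gamma$ on a separable Banach space, with any mean, is *nondegenerate* if its Cameron–Martin space is dense. Such measures exist on every separable Banach space and charge every nonempty open set. The conditional measures of a Gaussian measure along a finite-dimensional subspace of its Cameron–Martin space have densities [2]. Since analytic sets are measurable, this gives the next lemma.

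**Lemma 2.2.** *Let $Y$ be a finite-dimensional subspace of the Cameron–Martin space of $\gamma$, and let $\mathcal B$ be an analytic set. If $\{y\in Y:f_0+y\in\mathcal B\}$ is Lebesgue null for every $f_0$, then $\gamma(\mathcal B)=0$.*

## 3. Regularized gap functions

For $\kappa,\rho>0$, the gap functions of [20] take the form
$$
\mathcal D_{\kappa,f}(v)=\sup_{z\in V}\Big\{-\Theta_f(v,z)-\frac\kappa p\|v-z\|^p\Big\},\qquad
\mathcal M_{\kappa,\rho,f}(v)=\inf_{z\in V}\big\{\mathcal D_{\kappa,f}(z)+\rho\|v-z\|^p\big\}.
$$
We also use the auxiliary function
$$
\mathcal G_f(v)=\sup_{z\in V}\Big\{-\Theta_f(v,z)-\frac{c_1}2\|v-z\|^p-\frac14\|v-z\|_2^2\Big\}.
$$
It satisfies $0\le\mathcal G_f\le\mathcal D_{\kappa_0,f}$ with $\kappa_0=pc_1/2$.

**Lemma 3.1.** *The following assertions hold.*

(a) *$\mathcal D_{\kappa,f}(v)$ and $\mathcal G_f(v)$ are continuous in $(f,v)\in V^*\times V$.*

(b) *If $\kappa'\le\kappa$, then $\mathcal D_{\kappa,f}\le\mathcal D_{\kappa',f}\le(\kappa/\kappa')^{1/(p-1)}\mathcal D_{\kappa,f}$. The zero set of $\mathcal D_{\kappa,f}$ is $S(f)$.*

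(c) *If $|\xi|\le\mu$ and $\xi\cdot v=\mu|v|$, then $\mathcal D_{\kappa,f}(v)\le C_\kappa\|F(v)+g(v)+\xi-f\|_{V^*}^{p'}$.*

*Proof.* (a) Write $z=v-w$. Locally in $(f,v)$, the suprema may be restricted to a bounded set of $w$, and the expressions in braces are then equicontinuous in $(f,v)$.

(b) Test $\mathcal D_{\kappa,f}(v)$ with $v+t(z-v)$, where $t^{p-1}=\kappa'/\kappa$, and use the convexity of $\Theta_f(v,\cdot)$. Letting $\kappa'\to0$ shows that zeros are solutions. The converse is clear.

(c) We have $-\Theta_f(v,z)\le\langle F(v)+g(v)+\xi-f,v-z\rangle$. Apply Young's inequality. □

For the rest of this section, fix $f\in C^1$ and $u\in S(f)$, with $h,\xi$ as in (2). Put
$$
a=|\nabla u|^{p-2},\qquad b=\mu-|\xi|,\qquad
\mathcal E(w)=\int\big(a|\nabla w|^2+|\nabla w|^p+b|w|\big).
$$
The function $b$ is nonnegative and vanishes where $u\ne0$. For $v=u+w$, equation (2) gives
$$
-\Theta_f(v,u)=\langle F(v)-F(u),w\rangle+\int(\mu|v|-\xi\cdot v)+\int(g(v)-g(u))\cdot w.
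$$
Since $\mu|v|-\xi\cdot v\ge b|v|=b|w|$, it follows from (1) that
$$
-\Theta_f(u+w,u)\ge2c_1\mathcal E(w)-L\|w\|_2^2.\tag{3}
$$
Also, since $f-g(u)=h+\xi$, the function $k_0=|f-g(u)|-\mu$ satisfies
$$
|k_0|\le|h|+b\quad\text{a.e.}\tag{4}
$$

Our aim is to absorb the last term of (3), up to finitely many modes. We start with a second-order estimate of the kind used in [6, 14]. The perturbation $w$ itself will serve as the cutoff function.

**Lemma 3.2.** *We have $h=0$ a.e. on $\{\nabla u=0\}$, and there is $C$ such that*
$$
\int_{\{\nabla u\ne0\}}\frac{|h|^2\zeta^2}{a|\nabla u|^{\theta}}\le C\int a|\nabla u|^{2-\theta}|\nabla\zeta|^2+C\int|\nabla u|^{1-\theta}\zeta^2\quad\forall\zeta\in W_0^{1,p}(\Omega).\tag{5}
$$

*Proof.* Let $\zeta\in C_c^\infty(\Omega)$ and $\tau>0$. Let $\delta$ denote the difference quotient with small step $t$ in a coordinate direction $e$. Put
$$
\sigma=A(\nabla u),\quad U=\delta u,\quad\varrho=(|U|^2+\tau^2)^{1/2},\quad a_t=(|\nabla u(\cdot+te)|+|\nabla u|)^{p-2}.
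$$
By (1), $\delta\sigma:\nabla U\ge c_pa_t|\nabla U|^2$ and $|\delta\sigma|\le C_pa_t|\nabla U|$. Moreover, $\nabla(\varrho^{-\theta}U)=\varrho^{-\theta}(\nabla U+R)$ with $|R|\le\theta|\nabla U|$. Monotonicity gives $\delta\xi\cdot U\ge0$, so $\delta h\cdot U\le(|\delta f|+L|U|)|U|\le C|U|$.

Testing $-\operatorname{div}\delta\sigma=\delta h$ with $\zeta^2\varrho^{-\theta}U$ therefore yields
$$
\frac{c_p}2\int a_t\varrho^{-\theta}|\nabla U|^2\zeta^2\le2C_p\int a_t\varrho^{-\theta}|\nabla U||U||\zeta||\nabla\zeta|+C\int|U|^{1-\theta}\zeta^2.
$$
By Young's inequality and the bound on $|\delta\sigma|$,
$$
\int\frac{|\delta\sigma|^2\zeta^2}{(a_t+\tau)\varrho^\theta}\le C\int a_t|U|^{2-\theta}|\nabla\zeta|^2+C\int|U|^{1-\theta}\zeta^2.
$$
As $t\to0$, we have $a_t\to2^{p-2}a$ and $U\to\partial_eu$ locally uniformly. Hence $\sigma\in W^{1,2}_{\rm loc}$, and the inequality passes to the limit by weak lower semicontinuity. Sum over $e$, use $|\partial_eu|\le|\nabla u|$ and $|h|^2\le n|\nabla\sigma|^2$, and let $\tau\to0$. Monotone convergence gives both assertions for smooth $\zeta$. Density and Fatou's lemma give the general case. □

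**Definition 3.1.** A point $x_0\in\overline\Omega$ with $\nabla u(x_0)=0$ is a *critical point* of $u$. It is *stiff* if for every $\varepsilon>0$ there is an open ball $B$ centred at $x_0$ such that $\|w\|_2^2\le\varepsilon\mathcal E(w)$ for all $w\in V$ supported in $B$.

**Lemma 3.3.** *A critical point $x_0$ is stiff if one of the following holds at $x_0$:*

(i) $|f-g(u)|\ne\mu$;

(ii) $\nabla f\ne0$, *and either $\mu=0$ or $u\ne0$;*

(iii) $(\nabla f)^\top(f-g(u))\ne0$.

*Proof.* We first find a Lipschitz function $k$, a unit vector $e$ and a constant $K$ such that, a.e. near $x_0$,
$$
\partial_ek\ge1,\qquad|k|\le K(|h|+b),\qquad d:=\min\{Kb,|k|\}\le K|x-x_0|.\tag{6}
$$

In case (i), $k_0(x_0)\ne0$. By (4), we may take $k=(x-x_0)\cdot e$.

In case (ii), near $x_0$ we have $b=0$ and $h=f-\Gamma(u)$ with $\Gamma$ Lipschitz. Thus $|\nabla h-\nabla f|\le C|\nabla u|$, which tends to zero at $x_0$. We take for $k$ a multiple of a suitable component of $h$.

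If (iii) holds and (i) fails, then $k_0(x_0)=0$. Since $|\nabla(g(u))|\le L|\nabla u|$, the gradient $\nabla k_0$ has a nonzero essential limit at $x_0$. By (4), we may take a multiple of $k_0$.

Now let $w$ be supported in $B_r(x_0)$, with $r$ so small that (6) holds there and $\eta:=\sup_{B_r(x_0)\cap\Omega}|\nabla u|\le1$. Integration by parts gives
$$
\|w\|_2^2\le\int\partial_ek\,|w|^2\le2K\int|h||w||\nabla w|+2\int d\,|w||\nabla w|.
$$
The Cauchy–Schwarz inequality and (5) with $\zeta=|w|$ show that
$$
\int|h||w||\nabla w|\le C\eta^{1/4}\big(\mathcal E(w)+\|w\|_2^2\big).
$$
For the other term, the weighted arithmetic–geometric mean inequality gives
$$
d|w||\nabla w|=d^{2/p}(d|w|)^{1-2/p}|w|^{2/p}|\nabla w|\le d^{2/p}\big(d|w|+|w|^2+|\nabla w|^p\big).\tag{7}
$$
Therefore $\|w\|_2^2\le C(\eta^{1/4}+r^{2/p})(\mathcal E(w)+\|w\|_2^2)$, with $C$ independent of $r$. Since $\eta\to0$ as $r\to0$, the point is stiff. □

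**Theorem 3.1.** *Suppose that all critical points of $u$ are stiff. Let $P_N$ be finite-rank orthogonal projections in $L^2$ converging strongly to the identity. Then there is $N$ such that*
$$
-\Theta_f(u+w,u)\ge c_1\|w\|^p+\|w\|_2^2-N\|P_Nw\|_2^2\quad\forall w\in V.\tag{8}
$$

*Proof.* Put $\Lambda=(L+1)/c_1$. By (3), it suffices to find $N$ with $\mathcal E(w)+N\|P_Nw\|_2^2\ge\Lambda\|w\|_2^2$ for all $w$. Suppose instead that there are $w_j$ with
$$
\mathcal E(w_j)+j\|P_jw_j\|_2^2<\Lambda t_j^2,\qquad t_j=\|w_j\|_2.
$$
Then $z_j=w_j/t_j$ tends weakly to zero in $L^2$. Since $\|w_j\|^p\le\Lambda t_j^2\le C\|w_j\|^2$, the sequence $(w_j)$ is bounded in $V$, and compact embedding gives $t_j\to0$. For each $\delta>0$, Ehrling's inequality gives $\int|w_j|^p\le\delta\|w_j\|^p+C_\delta t_j^p$. Hence $\int|w_j|^p=o(t_j^2)$.

Along a subsequence, the measures
$$
|z_j|^2dx\quad\text{and}\quad t_j^{-2}\big(a|\nabla w_j|^2+|\nabla w_j|^p+b|w_j|\big)dx
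$$
converge weakly on $\overline\Omega$ to a probability measure $\nu$ and a measure $\nu'$ of mass at most $\Lambda$.

Let $Z$ be the compact set of critical points of $u$. If a smooth function $\chi$ vanishes near $Z$, then $(\chi z_j)$ is bounded in $H_0^1$, so it tends to zero in $L^2$. Thus $\nu(Z)=1$ and $\int a|z_j|^2\to\int a\,d\nu=0$.

Fix $\varepsilon>0$ and a ball $B$ as in Definition 3.1. For $\chi\in C_c^\infty(B)$ with $0\le\chi\le1$, we have
$$
\mathcal E(\chi w_j)\le2^p\int\chi\big(a|\nabla w_j|^2+|\nabla w_j|^p+b|w_j|\big)+C_\chi\int\big(a|w_j|^2+|w_j|^p\big).
$$
The last integral is $o(t_j^2)$, so $\int\chi^2d\nu\le2^p\varepsilon\int\chi\,d\nu'$. Hence $\nu\le2^p\varepsilon\nu'$ on open subsets of $B$, and by regularity on its Borel subsets. Finitely many such balls cover $Z$. Splitting $Z$ into disjoint pieces accordingly gives $1\le2^p\varepsilon\Lambda$, which is false for small $\varepsilon$. □

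A scalar load usually has critical points, where Lemma 3.3 may not apply. We will treat them by changing their shape. Put $\beta=\min\{\alpha\theta/4,1/p\}$. For $m=1$, we say that $f$ has a *cusp* at $x_0\in\Omega$ if, near $x_0$ and in orthonormal coordinates centred there,
$$
f=\phi+f_2,\qquad\phi(x)=\epsilon\sum_{i=1}^n\epsilon_i|x_i|^{1+\beta},
$$
where $\epsilon>0$, $\epsilon_i=\pm1$, $f_2$ is of class $C^2$ and $\nabla f_2(0)=0$.

**Lemma 3.4.** *Let $m=1$. Suppose that $f$ has a cusp at a critical point $x_0$ of $u$, and that $k_0(x_0)=0$. Then there are a ball $B$ centred at $x_0$ and a constant $C$ such that*
$$
\int|x-x_0|^{-\beta}w^2\le C\big(\mathcal E(w)+\|w\|_2^2\big)\tag{9}
$$
*for all $w\in V$ supported in $B$. In particular, $x_0$ is stiff.*

*Proof.* Let $x_0=0$ and $k=f-g(u)-f(0)+g(u(0))$. Near $0$ we have $|k|=|k_0|\le|h|+b$. Since $|\nabla u|\le C|x|^\alpha$,
$$
k=\phi+O(|x|^{1+\alpha}),\qquad\nabla k=\nabla\phi+O(|x|^\alpha).
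$$
Euler's identity gives $x\cdot\nabla|k|=(1+\beta)|k|+O(|x|^{1+\alpha})$. The field $Y=(\epsilon_ix_i/|x|)_i$ satisfies $Y\cdot\nabla\phi\ge c|x|^\beta$ with $c>0$.

Consider the bounded $W^{1,1}$ field $X=|x|^{-2\beta}(kY+K|k|\,x/|x|)$. The preceding relations yield
$$
\operatorname{div}X\ge c|x|^{-\beta}-C_K|x|^{\alpha-2\beta}+\big(K(n-\beta)-C\big)|k||x|^{-1-2\beta}.
$$
Choose $K$ large and then $B$ small, so that $\operatorname{div}X\ge\frac c2|x|^{-\beta}$ on $B$. For $w\in C_c^\infty(B)$ we obtain
$$
\int|x|^{-\beta}w^2\le C\int|x|^{-2\beta}(|h|+d)|w||\nabla w|,\qquad d=\min\{b,|k|\}\le C|x|.
$$
By the choice of $\beta$, we have $|x|^{-2\beta}\le C|\nabla u|^{-\theta/2}$ and $|x|^{-2\beta}d^{2/p}\le C$. Estimate the term containing $h$ by the Cauchy–Schwarz inequality and (5), and the term containing $d$ by (7). This proves (9) for smooth $w$, and the general case follows by density. For $w$ supported in $B_r(x_0)$, the left side of (9) is at least $r^{-\beta}\|w\|_2^2$, which gives stiffness. □

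## 4. Applications to global error bounds

**Definition 4.1.** A load $f\in V^*$ is *regular* if $S(f)$ is finite and, for all $\kappa,\rho>0$, there is $C$ such that
$$
\operatorname{dist}_V(v,S(f))\le C\,\mathcal D_{\kappa,f}(v)^{1/p},\qquad
\operatorname{dist}_V(v,S(f))\le C\,\mathcal M_{\kappa,\rho,f}(v)^{1/p}\qquad\forall v\in V.\tag{10}
$$

The next theorem replaces the Sard–Smale theorem. It combines Minty's parametrization [16] with almost everywhere differentiability, an idea that goes back to Mignot [15].

**Theorem 4.1.** *Let $\gamma$ be a Gaussian measure on $C^1$ whose Cameron–Martin space is dense in $L^2$. The following holds for $\gamma$-almost every $f$. If all critical points of all $u\in S(f)$ are stiff, then $f$ is regular, and each $u\in S(f)$ satisfies*
$$
\|v-u\|^p+\|v-u\|_2^2\le C\,\mathcal G_f(v)\quad\text{for all }v\text{ near }u\text{ in }V.\tag{11}
$$

*Proof.* Choose increasing finite-dimensional subspaces $Y_N$ of the Cameron–Martin space whose union is dense in $L^2$. Let $P_N$ be the $L^2$-orthogonal projection onto $Y_N$. Let $\mathcal B_N$ be the set of loads having a solution that satisfies (8) with this $N$ but violates (11).

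By Lemma 3.1(a), inequality (11) with a prescribed constant and open radius is a closed condition on $(f,u)$. So $\mathcal B_N$ is the projection of a Borel set and is analytic. We first show that $\gamma(\mathcal B_N)=0$.

*Step 1: parametrization.* Fix $f_0\in C^1$, and write $Y=Y_N$ and $P=P_N$. Let $\Sigma$ be the set of $(y,u)\in Y\times V$ such that $u\in S(f_0+y)$ and (8) holds for this pair.

Take $(y,u)\in\Sigma$ and any $(y',v)\in Y\times V$. Put $z=y+NPu$ and $z'=y'+NPv$. Then (8) reads
$$
c_1\|v-u\|^p+\|v-u\|_2^2\le-\Theta_{f_0+y'}(v,u)+(z'-z,v-u).
$$
The definition of $\mathcal G$ and Young's inequality give
$$
c_1\|v-u\|^p+\|v-u\|_2^2\le2\mathcal G_{f_0+y'}(v)+2\|z'-z\|_2^2.\tag{12}
$$
If also $(y',v)\in\Sigma$, the gap term vanishes. Thus $z$ determines $(y,u)$, and $T(z):=y=z-NPu$ is Lipschitz on $M=\{y+NPu:(y,u)\in\Sigma\}$. Extend it to a Lipschitz map $T\colon Y\to Y$.

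Let $M_0$ consist of the points of $M$ which are density points of $\overline M$ and at which $T$ has an invertible derivative. By the Lebesgue density theorem, Rademacher's theorem and the area formula [8], the set $T(M\setminus M_0)$ is Lebesgue null.

*Step 2: the local bound.* Let $(y,u)\in\Sigma$ with $y\notin T(M\setminus M_0)$, and put $f=f_0+y$. Then $z=y+NPu\in M_0$. For $v$ near $u$, put $z'=y+NPv$ and $r=\|z'-z\|_2$.

Since $z$ is a density point, there is $(\tilde y,\tilde u)\in\Sigma$ whose parameter $\tilde z$ satisfies $\|\tilde z-z'\|_2=o(r)$. Applying (12) to $(\tilde y,\tilde u)$ and $(y,v)$ gives
$$
\|v-\tilde u\|_2\le2\mathcal G_f(v)^{1/2}+o(r).
$$
Now $T(\tilde z)-T(z)=\tilde y-y=\tilde z-z'-NP(\tilde u-v)$. Since $T$ has an invertible derivative at $z$, there is $c>0$ with
$$
cr-o(r)\le\|T(\tilde z)-T(z)\|_2\le2N\mathcal G_f(v)^{1/2}+o(r).
$$
Hence $r^2\le C\mathcal G_f(v)$ for $v$ near $u$. Applying (12) to $(y,u)$ and $(y,v)$ proves (11).

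Every slice of $\mathcal B_N$ is therefore null, and $\gamma(\mathcal B_N)=0$ by Lemma 2.2.

*Step 3: the global bounds.* Let $f\notin\bigcup_N\mathcal B_N$ satisfy the stiffness hypothesis. By Theorem 3.1, every solution satisfies (11), and so is isolated. Write $\mathcal D=\mathcal D_{\kappa_0,f}$. Testing with $z=0$ gives
$$
\mathcal D(v)\ge\tfrac12\|v\|^p-C\|v\|.\tag{13}
$$
Suppose that $\mathcal D(v_j)\to0$. By (13), a subsequence converges weakly in $V$ and strongly in $L^2$ to some $v$. Then
$$
\mathcal D(v_j)\ge-\Theta_f(v_j,v)-\tfrac{c_1}2\|v_j-v\|^p\ge\big(c_p-\tfrac{c_1}2\big)\|v_j-v\|^p+o(1).
$$
So $v_j\to v$ in $V$, and $v\in S(f)$ by Lemma 3.1. In particular, $S(f)$ is compact, hence finite.

If $\operatorname{dist}(v_j,S(f))^p>j\mathcal D(v_j)$ for all $j$, then (13) forces $(v_j)$ to be bounded, so $\mathcal D(v_j)\to0$. A subsequence then converges to a solution, contrary to (11). This proves the first bound in (10) for $\kappa_0$. Lemma 3.1(b) extends it to all $\kappa$.

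Finally, for every $z\in V$,
$$
\operatorname{dist}(v,S(f))^p\le2^{p-1}\big(C^p\mathcal D_{\kappa,f}(z)+\|v-z\|^p\big).
$$
Taking the infimum over $z$ gives the second bound. □

Let $\mathcal O$ be the set of $f\in C^1$ such that every critical point of every $u\in S(f)$ satisfies one of the conditions (i)–(iii) of Lemma 3.3. These conditions are open, so $\mathcal O$ is open by Lemma 2.1. By Theorem 4.1, almost every load in $\mathcal O$ is regular. It remains to determine the size of $\mathcal O$.

**Theorem 4.2.** *Let $m\ge2$ and $p>2$, and assume $\mathbf A(g)$ and $\mathbf A(\mu)$. For every nondegenerate Gaussian measure $\gamma$ on $C^2(\overline\Omega;\mathbb R^m)$, $\gamma$-almost every load is regular.*

*Proof.* In $J=\mathbb R^m\times\mathbb R^{m\times n}$, consider
$$
J_1=\{(s,Z):Z=0\},\qquad J_2=\{(s,Z):|s|=\mu,\ Z^\top s=0\},
$$
where $J_2$ is omitted if $\mu=0$. These are smooth submanifolds of codimensions $mn$ and $n+1$. Both codimensions exceed $n$.

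Suppose that the jet $(f(x),\nabla f(x))$ avoids $J_1\cup J_2$ for all $x\in\overline\Omega$. Then $f\in\mathcal O$. Indeed, (ii) holds at a critical point unless $\mu>0$ and $u=0$ there. In that case $g(u)=0$, and (i) or (iii) holds.

Approximate a basis of the affine maps by Cameron–Martin vectors. We obtain a subspace $Y$ such that $L_x\colon y\mapsto(y(x),\nabla y(x))$ is an isomorphism of $Y$ onto $J$ for every $x\in\overline\Omega$. For $f_0\in C^2$, the set of $y$ for which the jet of $f_0+y$ meets $J_i$ is the image of $\overline\Omega\times J_i$ under the locally Lipschitz map
$$
(x,q)\mapsto L_x^{-1}\big(q-(f_0(x),\nabla f_0(x))\big).
$$
This image is null because $n+\dim J_i<\dim Y$. The loads whose jet meets $J_1\cup J_2$ form a closed set, which is $\gamma$-null by Lemma 2.2. Theorem 4.1, applied to the image of $\gamma$ in $C^1$, completes the proof. □

**Theorem 4.3.** *Let $m=1$ and $p>2$, and assume $\mathbf A(g)$ and $\mathbf A(\mu)$. Then $\mathcal O$ is open and dense in $C^1$. For every nondegenerate Gaussian measure on $C^1$, almost every load in $\mathcal O$ is regular.*

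*Proof.* Only density remains to be shown. For $m=1$, a load $f$ lies outside $\mathcal O$ exactly when some $u\in S(f)$ satisfies
$$
\nabla f=0,\qquad\nabla u=0,\qquad|f-g(u)|=\mu\tag{14}
$$
at some point.

*Step 1: a regular load with cusps.* Approximate a given load by a smooth function whose critical points $x^1,\dots,x^l$ are interior and nondegenerate. Near each $x^j$, diagonalize the Hessian and let $\epsilon_i$ be the signs of its eigenvalues. Add $\epsilon\sum_i\epsilon_i|x_i|^{1+\beta}$, multiplied by a fixed cutoff equal to one near $x^j$. Call the resulting function $\hat f$.

On a fixed neighbourhood of $x^j$ we have $\sum_i\epsilon_ix_i\partial_i\hat f\ge\epsilon\sum_i|x_i|^{1+\beta}$. Thus, for small $\epsilon$, there is $c>0$ with
$$
|\nabla\hat f(x)|\ge c\min_j|x-x^j|^\beta\quad\text{on }\overline\Omega.\tag{15}
$$

The space $E_0=\{y\in C^2:\nabla y(x^j)=0\text{ for all }j\}$ is dense in $L^2$. For small $y\in E_0$, the load $\hat f+y$ has cusps at the $x^j$ and satisfies (15) with $c/2$. By Lemmas 3.3 and 3.4, all critical points of its solutions are stiff. Apply Theorem 4.1 to a nondegenerate Gaussian measure on $E_0$, translated by $\hat f$. We obtain $f=\hat f+y$, with $y$ arbitrarily small, all of whose solutions satisfy (11).

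*Step 2: removing (14).* Let $\chi\in C_c^\infty(B_1)$ equal one on $B_{1/2}$. Put
$$
\delta_r=r^{1+\alpha/2},\qquad f_r=f+\delta_r\sum_j\chi\big((\cdot-x^j)/r\big).
$$
Then $f_r\to f$ in $C^1$. Since $\beta<\alpha/2$, estimate (15) shows that for small $r$ the only critical points of $f_r$ are the $x^j$. We claim that $f_r\in\mathcal O$ for small $r$.

Otherwise, along a sequence $r\to0$, there are $v_r\in S(f_r)$ satisfying (14) at a fixed $x^j$. By Lemma 2.1, we may assume that $v_r\to u\in S(f)$ in $C^1$. The pair $(f,u)$ also satisfies (14) at $x^j$.

The numbers $(f_r-g(v_r))(x^j)$ lie in $\{\mu,-\mu\}$, so they eventually equal their limit. Hence $g(v_r(x^j))-g(u(x^j))=\delta_r$, and $w_r=v_r-u$ satisfies $|w_r(x^j)|\ge\delta_r/L$. Both gradients vanish at $x^j$, so $w_r$ oscillates by at most $Cr^{1+\alpha}=o(\delta_r)$ on $B_r(x^j)$. Therefore
$$
\int_{B_r(x^j)}w_r^2\ge c\,\delta_r^2r^n.\tag{16}
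$$

On the other hand, $-\Theta_f(v_r,z)\le(f_r-f,v_r-z)$ for all $z$. Thus $\mathcal G_f(v_r)\le\|f_r-f\|_2^2\le C\delta_r^2r^n$. By (11), $\|w_r\|_2^2\le C\delta_r^2r^n$. Taking $z=u$ and using (3) then gives $\mathcal E(w_r)\le C\delta_r^2r^n$.

Apply (9) to $w_r$ multiplied by a fixed cutoff equal to one near $x^j$. This yields
$$
\int_{B_r(x^j)}w_r^2\le Cr^\beta\big(\mathcal E(w_r)+\|w_r\|_2^2\big)\le Cr^\beta\delta_r^2r^n,
$$
which contradicts (16). □

We finally show that the exponent is optimal and that some loads must be excluded.

**Theorem 4.4.** *Let $m\ge1$.*

(a) *If $f\in L^\infty$ is regular, then $1/p$ in (10) cannot be replaced by a larger exponent in any neighbourhood of any solution.*

(b) *If $\mu=0$ and $g(s)=-\lambda s$ near $s=0$, with $\lambda>0$, then the regular loads form a meagre subset of $V^*$.*

*Proof.* Fix a unit vector $e\in\mathbb R^m$.

(a) Let $u\in S(f)$, $x_0\in\Omega$ and $w_r=r\chi((\cdot-x_0)/r)e$, with $0\ne\chi\in C_c^\infty(B_1)$. For small $r$, we have $\operatorname{dist}(u+w_r,S(f))^p=\|w_r\|^p=cr^n$. In Lemma 3.1(c), choose the multiplier of $u+w_r$ equal to that of $u$ outside $B_r(x_0)$. The residual then consists of a bounded function and the divergence of a bounded field, both supported in that ball. Hence $\mathcal M_{\kappa,\rho,f}(u+w_r)\le\mathcal D_{\kappa,f}(u+w_r)\le Cr^n$, which proves (a).

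(b) Let $\mathcal R_j$ be the set of $f\in V^*$ for which there are $u_1,\dots,u_j\in V$ of norm at most $j$ such that
$$
\min_i\|v-u_i\|^p\le j\,\mathcal D_{1,f}(v)\quad\forall v\in V.
$$
Every regular load belongs to some $\mathcal R_j$. Each $\mathcal R_j$ is closed, by weak compactness and Lemma 3.1(a). By Lemma 2.1, the loads $f=F(u)+g(u)$ with $u\in C_c^\infty(\Omega;\mathbb R^m)$ are dense in $V^*$. It suffices to show that none of them lies in $\mathcal R_j$.

Suppose that one does. Then $u$ is one of the $u_i$. Take a ball $B\subset\Omega$ on which $u=0$. Lemma 3.1(c) gives
$$
\|w\|^p\le C\|F(w)-\lambda w\|_{V^*}^{p'}\tag{17}
$$
for all $w$ supported in $B$ that are small in $C^1$.

The Hamiltonian system $\omega'=|s|^{p'-2}s$, $s'=-\lambda\omega$ has a nonzero periodic solution, and $s$ has mean zero by symmetry. Put $q=2/(p-2)$, so that $q(p-1)=q+2$. For $\chi\in C_c^\infty(B)$ with $0\le\chi\le1$, let $w_r=r^{1+q}\chi\,\omega(x_1/r)e$. Writing $s_r=s(x_1/r)$, we have
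$$
A(\nabla w_r)=r^{q+2}\big(\chi^{p-1}s_r\,e\otimes e_1+O(r)\big),\qquad
-\lambda w_r=r^{q+2}\big(\partial_1(\chi s_r)-s_r\partial_1\chi\big)e.
$$
The term $s_r\partial_1\chi\,e$ tends to zero weakly in $L^2$, hence strongly in $V^*$. Thus
$$
\limsup_{r\to0}r^{-q-2}\|F(w_r)-\lambda w_r\|_{V^*}\le\|s\|_\infty\|\chi-\chi^{p-1}\|_{L^{p'}}.
$$
Also, $r^{-q}\|w_r\|\to c\|\chi\|_{L^p}$, with $c>0$ independent of $\chi$. Since $(q+2)p'=qp$, inequality (17) implies
$$
\int\chi^p\le C\int|\chi-\chi^{p-1}|^{p'},
$$
with $C$ independent of $\chi$. Letting $\chi$ increase to the indicator function of $B$ gives a contradiction. □

**Remark 4.1.** (i) The bounds (10) have the form of [20, Theorems 4.1 and 4.2], with the unique solution replaced by a finite set. No relation between $L$, $\mu$ and $c_p$ is needed. The constants depend on the load and are not explicit.

(ii) The scalar case has a real additional difficulty. Let $m=1$, $p>4$, $\mu=0$ and $g(s)=-\lambda s$ near zero, and let $u=|x|^2$ near $0\in\Omega$. The corresponding load has a nondegenerate critical point at $0$. Yet $a=C|x|^{p-2}$, and scaling shows that $0$ is not stiff.

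## 5. Conclusions

For Problem 2.1 with $p>2$, the smallness condition can be replaced by the exclusion of an exceptional set of loads. For systems, this set is null for every nondegenerate Gaussian measure on $C^2$ (Theorem 4.2). For scalar problems, it lies in the union of a null set and a closed nowhere dense subset of $C^1$ (Theorem 4.3). We do not decide whether that nowhere dense set is also null. Outside the exceptional set, there are finitely many solutions, and both regularized gap functions give global error bounds with the optimal exponent $1/p$.
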